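\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\carre}{\hfill$\blacksquare$\medskip}
\newcommand{\carrew}{\hfill$\square$}
\newcommand{\g}{\mathfrak g}
\newcommand{\s}{\mathfrak s}
\newcommand{\n}{\mathfrak n}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\I}{\mathcal I}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}

\title{Dimension and Convergence Rate of Observers for Invariant Systems on Lie Groups with Biased Inputs and Sampled Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
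This paper studies how fast a finite-dimensional observer can estimate the constant input bias of an invariant system on a connected Lie group from sampled outputs. We take the worst case over noise-free trajectories with bounded input and bias. We allow every observer whose $m$-dimensional state depends continuously on the input between samples, with arbitrary updates at the sampling times. Assuming that each sample determines the group element and that the sampling period is short enough, we prove that the bias can be recovered exactly in finite time if and only if the group is solvable. For every other group the best error decays doubly exponentially in the number of samples. For large $m$ the optimal order of convergence is $m^{1/s}$ up to constant factors, where $s$ is the largest dimension of a simple quotient of the complexified Lie algebra. On $\mathsf{SO}(3)$ and $\mathsf{SE}(3)$, the least dimension that gives accuracy $\varepsilon$ after a fixed number $N$ of sampling intervals is of order $(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})^{3/N}$. If some outputs are also measured continuously, finite-time recovery is possible exactly when their stabilizer has a solvable Lie algebra. For simple Lie algebras we find the exact dimension needed for each order of bias correction over one interval. In particular, the twelve states of first-order attitude preintegration cannot be reduced.
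\end{abstract}

\section{Introduction}

Observer design for invariant systems on Lie groups rests on the fact that a copy of the system, driven by the true input, keeps a constant group error. This leads to autonomous error dynamics \cite{bonnabel,lageman} and to exact predictors for outputs that are not available at the current time \cite{delay}. In particular, one noise-free measurement of the state is enough to track it forever.

An unknown input bias destroys this mechanism. Khosravian, Trumpf, Mahony and Lageman \cite[Theorem 4.1]{source} proved that an observer of the same dimension as the system can make the standard state and bias errors autonomous only if the group is Abelian. Later work has looked for better errors and larger observers, including two-frames groups \cite{barrau} and tangent groups \cite{fornasier}. Preintegration methods carry a bias Jacobian between measurements \cite{lupton,forster,delama}. Van Goor and Mahony \cite{vangoor} showed that a system with an exact synchronous model must have a finite-dimensional accessibility algebra.

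The obstructions in \cite{source,vangoor} concern the form of an error equation. They leave open whether a bias costs anything in estimation accuracy, and whether enough additional observer states remove that cost. We are not aware of an earlier lower bound for this problem that applies to observers of every dimension and structure.

In this paper we answer these questions for sampled outputs, where the observer has to rely on its model between measurements. Let $\varepsilon_N(m)$ be the smallest worst-case bias error of an $m$-dimensional observer after $N$ sampling intervals. Measurements are noise-free, and the input is restricted only by continuity and an amplitude bound. The observer state must depend continuously on the input between samples. If each sample determines the group element and the sampling period is short enough, we obtain the following results.
\begin{itemize}
\item An observer with zero error after finitely many intervals exists if and only if the Lie algebra $\g$ is \emph{solvable}. Two intervals then suffice (Theorem \ref{th:deadbeat}). When some outputs are also measured continuously, the criterion for existence is solvability of their stabilizer algebra (Theorem \ref{th:multi}).
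\item If $\g$ is not solvable, then for large $m$ and all $N\ge1$,
\[
\log\log\frac1{\varepsilon_N(m)}=\frac Ns\log m+O(N+\log m),
\]
where $s$ is the largest dimension of a simple quotient of the complexification of $\g$ (Theorem \ref{th:rate}). For attitude and pose estimation the optimal order of convergence lies between $(1-o(1))(2m)^{1/3}$ and $(6m)^{1/3}$.
\item If $\g$ is simple, we determine for every $k\ge2$ the exact dimension needed to make the error after one interval of order $k$ in the size of the bias (Theorem \ref{th:one}).
\end{itemize}
The main step is the lower bound, Theorem \ref{th:lower}, which needs no assumption on the outputs or the sampling period. For any given observer it produces a single trajectory on which the error is bounded below at every sampling time.

Several ingredients come from earlier work. Our observers extend preintegration to higher order and combine it with an inversion step, as in Newton observers \cite{moraal}. Asking for the best order of convergence under an information constraint goes back to work on root finding \cite{kung}. Topological lower bounds for continuous encoders are standard in approximation theory \cite{devore}, and our Lemma \ref{lem:fiber} is a Lebesgue-type theorem of the kind proved by Karasev \cite{karasev} and Crabb \cite{crabb}. Generating polynomials in a parameter by Lie brackets is the basic device of ensemble control \cite{li,agrachev}. We need an exact and quantitative version of it with bounded inputs (Lemma \ref{lem:interp}), whose proof borrows the determinant potential argument used for linear bandits \cite{abbasi}.

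Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the problem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:design} constructs the observers and combines the two sides. Section \ref{sec:multi} adds continuous outputs. Examples and conclusions are in Sections \ref{sec:ex} and \ref{sec:con}, and two lemmas are proved in the Appendix.

\section{Notations and Definitions}\label{sec:not}

Throughout, $G$ is a connected real Lie group with identity $I$, and its Lie algebra $\g$ carries a Euclidean norm $|\cdot|$. We use the following facts; see \cite[Chapter I, \S\S5--7]{bourbaki} and \cite[Chapter X]{jacobson}.

For a real simple Lie algebra $\s$, the commutant $\K$ of $\ad\s$ is $\R$ or $\mathbb C$, and $\s$ is a Lie algebra over $\K$. The real associative algebra generated by $\ad\s$ is $\operatorname{End}_\K(\s)$. We put $s(\s):=\dim_\K\s$.

Let $\n$ be the largest nilpotent ideal of $\g$. Then
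\begin{equation}\label{eq:red}
\g/\n=\mathfrak a\oplus\s_1\oplus\dots\oplus\s_\kappa ,
\end{equation}
with $\mathfrak a$ Abelian and each $\s_i$ simple. By Levi's theorem, each $\s_i$ is isomorphic to a subalgebra of $\g$. The algebra $\g$ is solvable exactly when $\kappa=0$. Otherwise we define
\[
s=s(\g):=\max_i s(\s_i),\qquad \sigma:=\sum_{i:\,s(\s_i)=s}\dim_\R\s_i,\qquad d:=\dim_\R\g/\n .
\]
Equivalently, $s$ is the largest complex dimension of a simple quotient of $\g\otimes\mathbb C$. By Ado's theorem, $\g$ has a faithful real matrix representation $\phi_0$ in which $\n$ acts by nilpotent matrices. For $i\ge1$, $\phi_i$ denotes the adjoint action of $\g$ on $\s_i$. Matrices carry the Frobenius norm.

We also use the Magnus equation \cite{magnus} in a Banach--Lie algebra. For a continuous curve $a$ on $[0,1]$, put $\Omega[a]:=\Omega(1)$, where
\[
\dot\Omega=\frac{\ad\Omega}{1-e^{-\ad\Omega}}\,a,\qquad \Omega(0)=0 .
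\]
The operator on the right is analytic near $\Omega=0$ and is the identity at $\Omega=0$. Gronwall's inequality therefore gives, for $a$ and $a'$ small in the supremum norm,
\begin{equation}\label{eq:magnus}
\Big\|\Omega[a]-\Omega[a']-\int_0^1(a-a')\,dt\Big\|\le C\max(\|a\|,\|a'\|)\,\|a-a'\| .
\end{equation}
The map $\Omega[\cdot]$ commutes with continuous homomorphisms. If $a$ takes values in $\g$, then $\exp\Omega[a]$ is the value at $t=1$ of the solution of $\dot U=Ua$, $U(0)=I$.

The letter $C$ denotes positive constants that may change from line to line. They never depend on the observer, on its dimension $m$, on the number of intervals $N$, or on the polynomial degree $k$.

\section{Problem Formulation}\label{sec:prob}

We study the system of \cite{source}. In terms of the measured input $v=u+b$ it reads
\begin{equation}\label{eq:sys}
\dot X=X(v-b),\qquad \dot b=0,\qquad y_j=h(X(j),\mathring y),\quad j=0,1,2,\dots
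\end{equation}
Here $h$ is a right action of $G$ on a product of homogeneous spaces and $\mathring y$ is a known reference output. Fix $V,\rho>0$. A trajectory is \emph{admissible} if $v$ is continuous, $|v(t)|\le V$, and $b\in\mathcal B:=\{x\in\g:|x|\le\rho\}$. The sampling period has been normalized to one. A period $T$ corresponds to replacing $(V,\rho)$ by $(TV,T\rho)$.

Let $\mathcal V$ be the set of continuous curves $[0,1]\to\g$ bounded by $V$, with the supremum norm. Let $v_j\in\mathcal V$ be the input on $[j-1,j]$. An \emph{observer of dimension $m$} is a recursion
\begin{equation}\label{eq:obs}
z_j=F_j(v_j;\mathcal H_{j-1})\in Z,\qquad \mathcal H_j=(y_0,z_1,y_1,\dots,z_j,y_j),\qquad \hat b_j=g_j(\mathcal H_j)\in\g ,
\end{equation}
where $Z$ is a manifold of dimension at most $m$ and each map $F_j(\,\cdot\,;\mathcal H_{j-1})\colon\mathcal V\to Z$ is continuous. No regularity in the history $\mathcal H_j$ is assumed, and storing the history is free.

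\begin{example}[Continuous--discrete observers]
Consider $\dot z=f(z,v,t)$ on an $m$-dimensional manifold, with $f$ continuous and locally Lipschitz in $z$, and without finite escape times. Allow an arbitrary reset $z^+=r_j(z,y_j)$ at each sample. This is of the form \eqref{eq:obs}, with $z_j$ the state just before the reset. Continuous--discrete extended, invariant and equivariant Kalman filters are included when the covariance is counted as part of $z$.\carrew
\end{example}

An observer is \emph{exact after $N$ intervals} if $\hat b_N=b$ on every admissible trajectory. The optimal error and the optimal order of convergence are
\[
\varepsilon_N(m):=\inf_{\text{observers}}\ \sup_{\text{admissible trajectories}}|\hat b_N-b|,\qquad
q(m):=\limsup_{N\to\infty}\big|\log\varepsilon_N(m)\big|^{1/N}.
\]
Quadratic convergence, for example, corresponds to order $2$.

Let $U_v(t,b)$ solve $\dot U=U(v-b)$ with $U(0)=I$, and put $U_v(b):=U_v(1,b)$. Then $X(j)=X(j-1)U_{v_j}(b)$. Differentiating $U_{v+w}(t,b)U_v(t,b)^{-1}$ shows that, for small $w$,
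\begin{equation}\label{eq:var}
U_{v+w}(b)=\exp\big(\Omega[\Ad_{U_v(\cdot,b)}w]\big)\,U_v(b).
\end{equation}

\section{A Lower Bound for All Observers}\label{sec:lower}

In this section $\s$ is any simple subalgebra of $\g$ and $s=s(\s)$.

\begin{theorem}\label{th:lower}
Let $V,\rho>0$ and the outputs be arbitrary. There is a constant $C$ with the following property. If $k\ge2$ and $m<\binom{k+s}{s}$, then for every observer of dimension $m$ there is an admissible trajectory on which
\[
|\hat b_N-b|\ge\exp(-Ck^N\log k)\qquad\text{for all }N\ge1 .
\]
This trajectory has $X(0)=I$, $b\in\s$, and a smooth input with values in $\s$.\carrew
\end{theorem}

Finding two indistinguishable biases would not be enough, since the observer could test both on the next interval. We show that a whole ball of biases remains indistinguishable.

\medskip
\textit{Proof:} Identify $\s$ with $\K^s$. Let $|\cdot|_\infty$ be the maximum norm and $D(c,r)\subset\s$ its closed ball. To $D(c,r)$ we attach the $K:=\binom{k+s}{s}$ nodes
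\[
b_\alpha:=c+\frac r{2k}\,\alpha\in D(c,r/2),\qquad \alpha\in\mathbb Z_{\ge0}^s,\quad|\alpha|:=\alpha_1+\dots+\alpha_s\le k .
\]
We use two lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:interp}
There is a constant $C$, independent of $c$, $r$ and $\rho$, such that the following holds for all $k\ge1$ and all $D(c,r)\subset D(0,1)$. Put $\delta:=(2k)^{-Ck}r^k$. There are elements $Y_\alpha\in G$ and a continuous map $\theta\mapsto v_\theta$ from $\prod_{|\alpha|\le k}D(0,\delta)$ to $\mathcal V$ such that
\[
U_{v_\theta}(b_\alpha)=\exp(\theta_\alpha)\,Y_\alpha\qquad\text{for all }\theta\text{ and all }|\alpha|\le k .
\]
Each $v_\theta$ is smooth, $\s$-valued and compactly supported in $(0,1)$.\carrew
\end{lemma}

\begin{lemma}\label{lem:fiber}
Let $\Theta=\Theta_0\times\dots\times\Theta_m$ be a product of nonempty finite-dimensional compact convex sets. Let $f$ be a continuous map from $\Theta$ to a manifold of dimension at most $m$. Then there are a value $z$ and an index $i$ such that, for every continuous $e\colon\Theta\to\Theta_i$, some $\theta\in f^{-1}(z)$ satisfies $\theta_i=e(\theta)$.\carrew
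\end{lemma}

\emph{One interval.} Let $F\colon\mathcal V\to Z$ be continuous and let $D(c,r)\subset D(0,1)$. Since $K\ge m+1$, we can let $m+1$ of the parameters $\theta_\alpha$ vary in $D(0,\delta)$ and set the others to zero. Lemma \ref{lem:fiber}, applied to $f(\theta)=F(v_\theta)$, gives a value $z$ and a node $b_\alpha$.

Apply \eqref{eq:var} at $b_\alpha$ with the constant perturbation $w=b_\alpha-b$. For a sufficiently large constant $C'\ge2$ and all $b\in D':=D(b_\alpha,\delta/C')$, we obtain
\[
U_{v_\theta}(b)=\exp(\xi(\theta,b))\exp(\theta_\alpha)\,Y_\alpha,\qquad |\xi(\theta,b)|_\infty\le C'|b-b_\alpha|_\infty\le\delta ,
\]
where $\xi(\theta,b)\in\s$ is continuous in $\theta$. Note that $D'\subset D(c,r)$. Taking $e=-\xi(\cdot,b)$ in Lemma \ref{lem:fiber} shows that
\begin{equation}\label{eq:amb}
\text{for every }b\in D'\text{ there is a }\theta\text{ with }F(v_\theta)=z\text{ and }U_{v_\theta}(b)=Y_\alpha .
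\end{equation}

\emph{Induction.} We construct nested balls $D_j$ of radius $r_j$, histories $\mathcal H_j$ and elements $X_j\in G$. For each $b\in D_j$ we also choose an input on $[0,j]$ that, with bias $b$, produces the history $\mathcal H_j$ and the state $X(j)=X_j$. Start with $X_0=I$ and $D_0=D(0,r_0)\subset\mathcal B$, where $r_0\le1$.

Given stage $j-1$, apply \eqref{eq:amb} to $F_j(\,\cdot\,;\mathcal H_{j-1})$ and $D_{j-1}$. Extend the input of each $b\in D'$ by a corresponding $v_\theta$. All these trajectories have $z_j=z$ and $X(j)=X_j:=X_{j-1}Y_\alpha$. They therefore share the history $\mathcal H_j$ and the estimate $\hat b_j$.

If $r'$ is the radius of $D'$, then $D'$ contains two balls of radius $r_j:=r'/4$ that are $r'$ apart in the maximum norm. At least one of them has distance at least $r_j/C$ from $\hat b_j$. We take it as $D_j$. Since $k\ge2$,
\[
\log\frac1{r_j}\le k\log\frac1{r_{j-1}}+Ck\log k,\qquad\text{and hence}\qquad
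\log\frac1{r_N}\le k^N\Big(\log\frac1{r_0}+2C\log k\Big).
\]
Choose $b\in\bigcap_jD_j$. Its input pieces join to a smooth input on $[0,\infty)$, and $|\hat b_N-b|\ge r_N/C$ for every $N\ge1$.\carre

\begin{remark}
Two features of the problem are essential. First, a discontinuous map $F_j$ could encode the entire input in one real number. Even adaptive choices among continuous functionals of the same data are far stronger than one continuous map \cite{krieg}. Observers with state-triggered jumps between samples are thus covered only when $F_j$ remains continuous. Second, if the input on each interval is known to lie in a fixed finite-dimensional space, a large enough observer can store it.\carrew
\end{remark}

\section{Observer Design and Analysis}\label{sec:design}

From now on we make two assumptions.
\begin{itemize}
\item[(A1)] [\emph{observability}] The stabilizer of $\mathring y$ is trivial, so that $y_j$ determines $X(j)$.
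\item[(A2)] [\emph{short sampling period}] $V,\rho\le\tau_G$, for a constant $\tau_G>0$ that depends only on $G$ and the norm.
\end{itemize}
Assumption (A1) is the observability condition of \cite{source}. Some condition like (A2) is needed to exclude aliasing, even on the circle. Using \eqref{eq:magnus}, we choose $\tau_G$ so that the following hold for $v\in\mathcal V$ and $b\in\mathcal B$.
\begin{enumerate}
\item[(i)] The logarithm $\omega_v(b):=\Omega[v-b]$ of $U_v(b)$ lies in a fixed closed ball $\mathcal O$ about $0$, on a neighborhood of which $\exp$ is a diffeomorphism. If $\g$ is simple, $x\mapsto e^{\ad x}$ is also bi-Lipschitz on $\mathcal O$.
\item[(ii)] The map $b\mapsto b+\omega_v(b)$ is $\frac12$-Lipschitz on $\mathcal B$.
\item[(iii)] $\|\phi_i(x)\|\le1/25$ whenever $|x|\le\tau_G$ and $0\le i\le\kappa$.
\end{enumerate}
By (A1) and (i), the observer knows $\omega_v(b)$ at the end of each interval.

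We first describe a module that works in one representation $\phi=\phi_i$. Let $\ell$ be the size of its matrices and $\mathcal C:=\phi(\mathcal B)$. Let $Q$ be the orthogonal projection of $\phi(\g)$ with kernel $\phi(\n)$, which is the identity for $i\ge1$. Given a center $c\in Q\mathcal C$, split $x\in\mathcal C$ as
\[
x=c+\beta+\nu,\qquad\beta:=Qx-c,\qquad\nu:=x-Qx .
\]
The transition matrix for the bias $x$ is
\begin{equation}\label{eq:pb}
M(x)=I+\sum_{p\ge1}\int_{0<t_1<\dots<t_p<1}\big(\phi(v(t_1))-x\big)\cdots\big(\phi(v(t_p))-x\big)\,dt .
\end{equation}
Let $P(x)$ be the part of \eqref{eq:pb} of degree at most $k$ in $\beta$. The \emph{module of degree $k$} integrates the coefficients of $P$ over the interval and then computes an estimate $\hat x$ of $\phi(b)$:
\begin{subequations}\label{eq:module}
\begin{align}
\dot P&=\big[P\,(\phi(v)-c-\beta-\nu)\big]_{\deg_\beta\le k},\qquad P|_{t=0}=I,\\
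\hat x&=\Pi_{\mathcal C}\big(\hat x+P(\hat x)-Y\big).\label{eq:update}
\end{align}
\end{subequations}
Here $Y:=e^{\phi(\omega_v(b))}=M(\phi(b))$ is measured, and $\Pi_{\mathcal C}$ is the nearest-point projection onto the compact convex set $\mathcal C$.

\begin{proposition}\label{prop:module}
Assume (A1) and (A2), and let $k\ge1$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:update} has a unique solution in $\mathcal C$, and
\[
\|\hat x-\phi(b)\|\le\frac{3\,\|Q\phi(b)-c\|^{k+1}}{(k+1)!}.
\]
\item[(b)] For $\phi_0$ the module has dimension at most $C(k+1)^{\dim\g/\n}$. For $\phi_i$ with $i\ge1$, it evolves on a manifold of dimension $\dim_\R\s_i\cdot\binom{k+s(\s_i)}{k}$.\carrew
\end{enumerate}
\end{proposition}

\textit{Proof:} Each of $\phi(v)$, $c$ and $\nu$ has norm at most $1/25$, and $\|\beta\|\le2/25$. The simplex in \eqref{eq:pb} has volume $1/p!$. Expanding the products gives, for every $k\ge0$,
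\begin{equation}\label{eq:taylor}
\|M(x)-P(x)\|\le e^{3/25}\sum_{p>k}\frac{\|\beta\|^p}{p!}\le e^{1/5}\frac{\|\beta\|^{k+1}}{(k+1)!}.
\end{equation}
For $k\ge1$, the terms of $P$ with $p\le1$ sum to $I+\int_0^1\phi(v)\,dt-x$. Since $\beta$ and $\nu$ are $1$-Lipschitz in $x$, the other terms have total Lipschitz constant at most $2(e^{1/5}-1)<\frac12$. Thus $x+P(x)$ is $\frac12$-Lipschitz on $\mathcal C$, and so is $x+M(x)$. The contraction principle gives the solution $\hat x$. Comparing \eqref{eq:update} with $\phi(b)=\Pi_{\mathcal C}(\phi(b))$ yields
\[
\|\hat x-\phi(b)\|\le\tfrac12\|\hat x-\phi(b)\|+\|P(\phi(b))-M(\phi(b))\| ,
\]
and (a) follows from \eqref{eq:taylor}.

By Engel's theorem, the common kernel of $\phi_0(\n)$ in any composition factor of $\R^\ell$ is nonzero. It is invariant because $\n$ is an ideal, so it is the whole factor. Hence a product of elements of $\phi_0(\g)$ vanishes if $\ell$ of them lie in $\phi_0(\n)$. It follows that $P$ has degree less than $\ell$ in $\nu$, which gives the first count in (b).

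For $i\ge1$, $P$ is the $k$-jet at $\beta=0$ of a $\K$-analytic map from $\s_i$ to its adjoint group. These jets form a Lie group of the stated dimension.\carre

Projecting the Magnus equation onto the Abelian factor of \eqref{eq:red} gives
\begin{equation}\label{eq:abel}
b_{\mathfrak a}=\int_0^1v_{\mathfrak a}\,dt-\omega_v(b)_{\mathfrak a}.
\end{equation}
So $\dim\mathfrak a$ integrators recover this component of the bias in one interval.

The next lemma turns a prediction error into an estimation error.

\begin{lemma}\label{lem:two}
Assume (A2), and let $F$ be the map used by an observer on the first interval when $X(0)=I$. Suppose that $F(v)=F(v')$, and put $\Delta:=|\omega_v(b)-\omega_{v'}(b)|$. If $|b|+2\Delta\le\rho$, then the worst-case error of $\hat b_1$ is at least $\Delta/3$.\carrew
\end{lemma}

\textit{Proof:} By (ii), $x\mapsto x+\omega_{v'}(x)-\omega_v(b)$ is a contraction of the ball of radius $2\Delta$ about $b$ into itself. Its fixed point $b'$ satisfies $\omega_{v'}(b')=\omega_v(b)$, so $(v,b)$ and $(v',b')$ produce the same estimate. Moreover, $\Delta=|\omega_{v'}(b')-\omega_{v'}(b)|\le\frac32|b'-b|$.\carre

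\begin{theorem}\label{th:deadbeat}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If $\g$ is solvable, some finite-dimensional observer is exact after two intervals.
\item[(b)] If $\g$ is not solvable, every finite-dimensional observer has an admissible trajectory on which $\hat b_N\ne b$ for all $N\ge1$.
\item[(c)] Some finite-dimensional observer is exact after one interval if and only if $\g$ is nilpotent.\carrew
\end{enumerate}
\end{theorem}

\textit{Proof:} If $\g$ is solvable, then $\g/\n=\mathfrak a$, and \eqref{eq:abel} determines $Q\phi_0(b)$ on the first interval. On the second, run the module for $\phi_0$ with $k=1$ and $c=Q\phi_0(b)$. It returns $\phi_0(b)$ by Proposition \ref{prop:module}. If $\g$ is nilpotent, then $Q=0$ and the first interval is not needed. Part (b) follows from Levi's theorem and Theorem \ref{th:lower}.

It remains to exclude one interval when $\g$ is not nilpotent. By Engel's theorem, some $\ad x$ has an eigenvalue $\lambda\in\mathbb C\setminus\{0\}$. Choose distinct real numbers $a_0,\dots,a_m$ with $|a_ix|\le\rho/2$. By \eqref{eq:var}, the right-trivialized derivative of $v\mapsto(U_v(a_ix))_i$ at $v=0$ is
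\[
w\mapsto\Big(\int_0^1e^{-ta_i\ad x}w(t)\,dt\Big)_{i=0}^m .
\]
Apply a left eigenvector of $\ad x$ for $\lambda$ to each component. The functions $e^{-ta_i\lambda}$ are linearly independent, so the resulting vectors span $\mathbb C^{m+1}$ over $\mathbb C$. The derivative therefore has real rank at least $m+1$.

Consequently $v\mapsto(U_v(a_ix))_i$ is injective on an $(m+1)$-dimensional cube of arbitrarily small inputs. By Lemma \ref{lem:fiber} with constant maps $e$, the map $F$ is not injective on this cube. Lemma \ref{lem:two} then gives a positive error.\carre

Once $b$ is known, a copy of \eqref{eq:sys} started from the last sample also reproduces $X(t)$ exactly. For all other groups we have the following law.

\begin{theorem}\label{th:rate}
Assume (A1) and (A2), and suppose that $\g$ is not solvable. There are constants $C$ and $m_0$ such that the following hold for $m\ge m_0$.
\begin{enumerate}
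\item[(a)] For all $N\ge1$,
\[
C^{-N}m^{\frac{N-1}s+\frac1d}\log m\ \le\ \log\frac1{\varepsilon_N(m)}\ \le\ C^Nm^{\frac Ns}\log m .
\]
\item[(b)] With $o(1)$ referring to $m\to\infty$,
\[
(1-o(1))\Big(\frac{s!\,m}\sigma\Big)^{1/s}\le q(m)\le(s!\,m)^{1/s}.
\]
\end{enumerate}
In each part, one observer achieves the left-hand bound, independently of $N$.\carrew
\end{theorem}

\textit{Proof:} Let $k$ be the least integer with $\binom{k+s}s>m$. For large $m$ we have $k\ge2$ and $k^s\le s!\binom{k-1+s}s\le s!\,m$. Apply Theorem \ref{th:lower} to a simple subalgebra with $s(\s)=s$. This gives $\log(1/\varepsilon_N(m))\le Ck^N\log k$, and both right-hand bounds follow.

For the left-hand bounds, let $k,k'\ge1$ be degrees to be chosen. Run the following in parallel:
\begin{itemize}
\item the integrators \eqref{eq:abel};
\item for each $i\ge1$, the module of degree $k$ for $\phi_i$, centered at its previous estimate;
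\item the module of degree $k'$ for $\phi_0$, whose result defines $\hat b_j$.
\end{itemize}
On the first interval all centers are zero. Afterwards, the first two parts provide an estimate of the class of $b$ in $\g/\n\cong Q\phi_0(\g)$. We center the last module at the point of $Q\mathcal C$ nearest to that estimate.

Let $e_j$ be three times the error of a module with $i\ge1$ after $j$ intervals. Then $e_0<1$, and Proposition \ref{prop:module} gives $e_j\le e_{j-1}^{k+1}/(k+1)!$. Hence
\[
e_j\le((k+1)!)^{-(k+1)^{j-1}},\qquad j\ge1 .
\]
Applying the proposition to $\phi_0$, we obtain
\begin{equation}\label{eq:final}
|\hat b_1-b|\le\frac C{(k'+1)!},\qquad
|\hat b_N-b|\le C\Big(C\,((k+1)!)^{-(k+1)^{N-2}}\Big)^{k'+1}\quad(N\ge2).
\end{equation}
For large $k$, the second bound implies
\[
\log\frac1{|\hat b_N-b|}\ge\tfrac12(k'+1)(k+1)^{N-2}\log(k+1)! .
\]
The total dimension is at most $(1+o(1))\sigma k^s/s!+C(k'+1)^d$. Allotting $m/2$ to each term allows $k\ge m^{1/s}/C$ and $k'\ge m^{1/d}/C$, which proves (a). Taking $k'=1$ allows $k=(1-o(1))(s!\,m/\sigma)^{1/s}$ and gives $q(m)\ge k+1$, which proves (b).\carre

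These observers use only the last sample and the current estimates from the history. Counting that storage adds a constant to $m$ and does not affect the theorem.

Over one interval the thresholds in $m$ can be found exactly. We state the result also for the \emph{preintegration error}
\[
\eta(m):=\inf_{F,\Psi}\ \sup_{v\in\mathcal V,\,b\in\mathcal B}|\Psi(F(v),b)-\omega_v(b)| .
\]
Here $F\colon\mathcal V\to Z$ is continuous, $\dim Z\le m$, and $\Psi\colon Z\times\mathcal B\to\g$ is arbitrary. Thus $\eta(m)$ measures how nearly $m$ states can keep the group error $X(1)\exp(-\Psi(z,b))$ at its initial value $X(0)$.

\begin{theorem}\label{th:one}
Assume (A1) and (A2), and let $\g$ be simple of real dimension $n$. There is a constant $C$, independent of $\rho$, such that for every $k\ge1$:
\begin{enumerate}
\item[(a)] if $m\ge n\binom{k-1+s}s$, then $\varepsilon_1(m)$ and $\eta(m)$ are at most $(C\rho)^k/k!$;
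\item[(b)] if $m<n\binom{k+s}s$, then $\varepsilon_1(m)$ and $\eta(m)$ are at least $(2k)^{-Ck}\rho^k$.
\end{enumerate}
In particular, for fixed $V$ and $k\ge2$, either error is $O(\rho^k)$ as $\rho\to0$ if and only if $m\ge n\binom{k-1+s}s$.\carrew
\end{theorem}

\textit{Proof:} For (a), use the module of degree $k-1$ for $\phi_1=\ad$, centered at zero. The bound on $\varepsilon_1$ is Proposition \ref{prop:module} for $k\ge2$ and is trivial for $k=1$. For $\eta$, let $\Psi$ be a point $x\in\mathcal O$ that minimizes $\|e^{\ad x}-P(\ad b)\|$, and use \eqref{eq:taylor} and (i).

For (b), apply Lemma \ref{lem:interp} to a ball $D(0,r)\subset\mathcal B$ with $r=\rho/C\le1$. Let $m+1$ of the $nK$ real coordinates of $\theta$ vary in $[-\delta/2,\delta/2]$, and set the rest to zero. Lemma \ref{lem:fiber} with $e=\pm\delta/2$ gives $\theta$, $\theta'$ and $\alpha$ such that
\[
F(v_\theta)=F(v_{\theta'}),\qquad\delta\le|\theta_\alpha-\theta'_\alpha|_\infty\le2\delta .
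\]
By (i), $\Delta:=|\omega_{v_\theta}(b_\alpha)-\omega_{v_{\theta'}}(b_\alpha)|$ lies between $\delta/C$ and $C\delta$. We have $|b_\alpha|\le\rho/2$, and enlarging the constant in Lemma \ref{lem:interp} ensures $2\Delta\le\rho/2$. Lemma \ref{lem:two} now gives the bound on $\varepsilon_1$.

Finally, suppose that $(F,\Psi)$ has preintegration error $\eta'$. Choose any $\hat b\in\mathcal B$ with $|\Psi(F(v),\hat b)-\omega_v(b)|\le\eta'$; the true bias is one such point. Then $|\omega_v(\hat b)-\omega_v(b)|\le2\eta'$, and (ii) gives $|\hat b-b|\le4\eta'$. Hence $\eta(m)\ge\varepsilon_1(m)/4$.\carre

\section{Adding Continuously Measured Outputs}\label{sec:multi}

Suppose that some of the outputs are measured at all times. Let $H$ be the joint stabilizer of their reference outputs and $\mathfrak h$ its Lie algebra. These outputs give the coset $HX(t)$. We now allow $F_j$ in \eqref{eq:obs} to depend on the path of this coset over $[j-1,j]$ as well as on $v_j$, jointly continuously in the uniform topology. The preceding sections treat the case $H=G$.

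\begin{theorem}\label{th:multi}
Assume (A1) and (A2). If $\mathfrak h$ is solvable, some finite-dimensional observer is exact after $\dim\g+1$ intervals. If $\mathfrak h$ is not solvable, no finite-dimensional observer is exact after any number of intervals, and the bound of Theorem \ref{th:lower} holds with $s=s(\mathfrak h)$.\carrew
\end{theorem}

\textit{Proof:} If $\mathfrak h$ is not solvable, choose a simple subalgebra $\s\subset\mathfrak h$ with $s(\s)=s(\mathfrak h)$. All trajectories in the proof of Theorem \ref{th:lower} then stay in $H$. The additional outputs are constant on them, so that proof applies unchanged.

Let $\mathfrak h$ be solvable and consider the $j$th interval. The observer knows $X(j-1)$ and the path $H'U_v(t,b)$, where $H':=X(j-1)^{-1}HX(j-1)$. We work in the representation $\phi_0$ and omit it from the notation. By Lie's theorem, the Lie algebra of $H'$ is upper triangular in some orthonormal basis of $\mathbb C^\ell$. We use that basis.

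By (iii), $\|U_v(t,b)-I\|<1$. The Hermitian part of $U_v(t,b)$ is therefore positive definite, and this property passes to Schur complements. Hence there is a unique factorization
\[
U_v(t,b)=B(t)S(t),
\]
with $S$ unit lower triangular and $B$ upper triangular, and the diagonal of $B$ lies in the open right half-plane.

The factor $S$ is available to the observer. Indeed, any two continuous lifts of the measured coset path that start at $I$ differ by a path in the identity component of $H'$. After lifting to the universal cover of $G$, where $\phi_0$ integrates, this path acts from the left by upper triangular matrices and does not change $S$. Using local sections of $G\to H'\backslash G$, one sees that $S$ depends continuously on the measured path.

Write $[\cdot]_+$ and $[\cdot]_-$ for the upper and the strictly lower triangular part. Differentiating the factorization shows that $x=b$ satisfies
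\begin{equation}\label{eq:gauss}
\dot S=[S(v-x)S^{-1}]_-\,S,\qquad\dot B=B\,[S(v-x)S^{-1}]_+ .
\end{equation}
In particular, $b$ solves the following equations, which are affine in $x\in\g$:
\begin{subequations}\label{eq:affine}
\begin{align}
S(t)&=I+\int_0^t[S(v-x)S^{-1}]_-\,S\,dt'\qquad\text{for all }t\in[0,1],\label{eq:aff1}\\
\log\diag B(1)&=\int_0^1\diag\big(S(v-x)S^{-1}\big)\,dt .\label{eq:aff2}
\end{align}
\end{subequations}
The squared $L^2$ norm of the residual of \eqref{eq:aff1} is a quadratic polynomial in $x$. The observer stores its coefficients, the coefficients of the right side of \eqref{eq:aff2}, and $S(1)$. Together with the new sample, these determine the solution set of \eqref{eq:affine}. Let $\mathcal A_j\ni b$ be the intersection of these affine sets over the first $j$ intervals, with $\mathcal A_0=\g$.

Let $B_x$ solve the second equation of \eqref{eq:gauss} with the measured $S$ and $B_x(0)=I$. On the $j$th interval the observer also integrates the Taylor polynomial of $x\mapsto B_x(1)$ of degree $\ell-1$ about some $c\in\mathcal A_{j-1}$. All stored quantities are continuous functions of $(v,S)$, and their number is fixed.

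For some $j\le\dim\g+1$ we have $\mathcal A_j=\mathcal A_{j-1}$. Let $x\in\mathcal A_j$. Both $x$ and $c$ solve \eqref{eq:aff1}, so $S(t)(x-c)S(t)^{-1}$ is upper triangular for all $t$. Its diagonal entries are continuous in $t$ and are eigenvalues of the fixed matrix $x-c$, so they are constant. By \eqref{eq:aff2} they vanish.

A product of upper triangular matrices is zero if $\ell$ of them are strictly upper triangular. The stored Taylor polynomial therefore equals $B_x(1)$ on $\mathcal A_j$. By \eqref{eq:gauss}, $U_v(x)=B_x(1)S(1)$ for these $x$. The observer thus knows $U_v$ on $\mathcal A_j\cap\mathcal B$, and it knows the value $U_v(b)$. This determines $b$, because $x+M(x)$ is $\frac12$-Lipschitz and hence $M$ is injective on $\mathcal C$.\carre

This last observer makes rank decisions at the sampling times. We make no claim about its robustness to noise.

\section{Example: Attitude and Pose Estimation from Sampled Outputs}\label{sec:ex}

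For planar pose estimation on $\mathsf{SE}(2)$, write the heading $\vartheta$ and the position $p\in\mathbb C$ as
\[
\dot\vartheta=v_\vartheta-b_\vartheta,\qquad\dot p=e^{i\vartheta}(v_p-b_p).
\]
The first interval gives $b_\vartheta$. The heading is then known throughout the second interval, and
\[
b_p=\Big(\int_1^2e^{i\vartheta}v_p\,dt-p(2)+p(1)\Big)\Big/\int_1^2e^{i\vartheta}\,dt .
\]
By Theorem \ref{th:deadbeat}, no finite-dimensional observer is exact sooner.

Spatial motion behaves differently. For $\mathsf{SO}(3)$ with two non-collinear directions, and for $\mathsf{SE}(3)$ with three non-collinear landmarks, (A1) holds and $\g/\n=\mathfrak{so}(3)$. Thus $s=\sigma=d=3$, and no finite-dimensional observer is exact. Under (A2), Theorem \ref{th:rate} gives, for large $m$,
\[
C^{-N}m^{N/3}\log m\le\log\frac1{\varepsilon_N(m)}\le C^Nm^{N/3}\log m .
\]
For fixed $N$ and $\varepsilon\to0$, the least dimension that achieves accuracy $\varepsilon$ is therefore of order
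\[
\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{3/N}.
\]
For homography estimation on $\mathsf{SL}(3)$ under (A1) and (A2), the exponent is $8/N$. If one direction is measured continuously on $\mathsf{SO}(3)$ or $\mathsf{SE}(3)$, its stabilizer is solvable, and Theorem \ref{th:multi} restores exact recovery.

Finally, on $\mathsf{SO}(3)$ the module of degree one is equivalent to
\[
\dot R=R(v-c)_\times,\qquad\dot J=R,\qquad P=\big(I-(J\beta)_\times\big)R,
\]
with $R(0)=I$ and $J(0)=0$. These are the rotation increment and the bias Jacobian of attitude preintegration \cite{forster}, twelve states in total. By Theorem \ref{th:one}, no continuous summary of the gyroscope signal with eleven states has error $o(\rho)$. Errors $O(\rho^2)$, $O(\rho^3)$ and $O(\rho^4)$ need exactly $12$, $30$ and $60$ states.

\section{Conclusion}\label{sec:con}

For noise-free sampled outputs, observers of the form \eqref{eq:obs}, and assumptions (A1) and (A2), the worst-case cost of an input bias is governed by the simple factors of the Lie algebra. If there are none, the bias is recovered in two intervals. Otherwise no finite dimension gives exact recovery, and the optimal order of convergence grows like $m^{1/s}$. Our bounds on this order differ asymptotically by the factor $\sigma^{1/s}$, which is less than $1.45$ for attitude and pose estimation. We have not determined the exact constant. The exponent of $m$ for a fixed number of intervals when $d>s$, and the optimal order in the presence of continuous outputs with non-solvable stabilizer, also remain open in general.

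\section*{APPENDIX}

\subsection*{Proof of Lemma \ref{lem:interp}:}

All constants in this proof are independent of $c$ and $r$. We write $\Lambda$ for a quantity of the form $(2k)^{Ck}$, with $C$ changing from line to line. Put $n:=\dim_\R\s$.

\medskip
\emph{Step 1: interpolation.} Let $\mathfrak L$ be the real Banach--Lie algebra of power series
\[
f(x)=\sum_\gamma f_\gamma x^\gamma,\qquad x\in\K^s,\quad f_\gamma\in\s,\qquad\|f\|:=\sum_\gamma2^{|\gamma|}|f_\gamma|_\infty<\infty,
\]
with the pointwise bracket. Evaluation at a point of $D(0,1)$ is a continuous homomorphism. Let $\mathcal P\subset\mathfrak L$ be the space of polynomials of degree at most $k$, which has real dimension $nK$. We also give $\mathcal P$ the real Euclidean inner product $\langle\cdot,\cdot\rangle$ of the coefficients. Its norm agrees with $\|\cdot\|$ up to a factor $C^k$.

The unique element of $\mathcal P$ that agrees with $f$ at the nodes is given by Newton's formula,
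\[
\I f=\sum_{|\alpha|\le k}f[\alpha]\prod_{i=1}^s\prod_{l=0}^{\alpha_i-1}\Big(x_i-c_i-\frac{lr}{2k}\Big),
\]
where $f[\alpha]$ is the tensor-product divided difference on the nodes $b_\gamma$ with $\gamma\le\alpha$. Each product has norm at most $3^k$.

The divided difference of order $a$ of $t^j$ is a sum of $\binom ja\le2^j$ monomials in the nodes, and all node coordinates have modulus at most one. Hence $|f[\alpha]|_\infty\le\|f\|$. Since the nodes are equally spaced, we also have $|f[\alpha]|_\infty\le(4k/r)^k\max_\gamma|f(b_\gamma)|_\infty$. Therefore
\begin{equation}\label{eq:I}
\|\I f\|\le C^k\|f\|,\qquad\|\I f\|\le\Lambda r^{-k}\max_\alpha|f(b_\alpha)|_\infty .
\end{equation}

Let $\mathbf x\in\mathfrak L$ be the identity function. For a piecewise continuous $\s$-valued input $v$ bounded by $V$, define operators on $\mathfrak L$ by
\[
\dot A_v=A_v\ad(v(t)-\mathbf x),\qquad A_v(0)=\mathrm{Id}.
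\]
Then $(A_v(t)f)(x)=\Ad_{U_v(t,x)}f(x)$ for $x\in D(0,1)$, and $\|A_v(t)^{\pm1}\|\le C$ for $0\le t\le1$.

\medskip
\emph{Step 2: words generate polynomials.} Put $u_0=0$, and let $u_1,\dots,u_n$ be a real basis of $\s$ with $|u_i|\le V/2$. Define $T_i:=\ad(u_i-\mathbf x)$. The real algebra generated by the $T_i$ contains $T_i-T_0=\ad u_i$, and hence all of $\operatorname{End}_\K(\s)$.

In terms of matrix units $E_{ab}$, it therefore contains $\sum_aE_{ai}T_0E_{ja}$. This operator is multiplication by the $(i,j)$ entry of $-\ad x$. Since $\s$ has zero center, these entries span the $\K$-linear forms on $\s$. So multiplication by each coordinate $x_i$ is a fixed real noncommutative polynomial in $T_0,\dots,T_n$.

It follows that, for $|\alpha|\le k$, multiplication by $x^\alpha$ is a real linear combination of words in the $T_i$ of length at most $C_1k$, where $C_1\ge1$. The absolute values of the coefficients sum to at most $C^k$.

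\medskip
\emph{Step 3: exciting one direction.} Let $J\ge1$, let $p\in\mathcal P$ satisfy $\langle p,p\rangle=1$, and let $A=A_v(t_*)$ for some $t_*\le1$. We claim that $v$ can be continued from $t_*$ for a time at most $1/J$, piecewise constantly with values among the $u_i$, so that the resulting operator $A'$ satisfies
\begin{equation}\label{eq:excite}
|\langle p,\I A'u_i\rangle|\ge\zeta:=(2kJ)^{-C_2k}\qquad\text{for some }i .
\end{equation}
Here $C_2$ is independent of $J$, $p$, $v$ and $t_*$.

The functional $\mu(f):=\langle p,\I Af\rangle$ has norm at most $C^k$. The polynomial $\tilde p:=\I A^{-1}p$ also has norm at most $C^k$. Since $A$ acts pointwise, $A\tilde p$ agrees with $p$ at the nodes, so $\mu(\tilde p)=1$. Expand $\tilde p$ in the real basis $x^\alpha u_i$ and use Step 2. This gives an index $i$ and a word of length $L\le C_1k$ with
\[
|\mu(T_{i_1}\cdots T_{i_L}u_i)|\ge C^{-k}.
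\]
Consider
\[
\psi(t):=t^{-L}\,\mu\big((e^{tT_{i_1}}-1)\cdots(e^{tT_{i_L}}-1)u_i\big).
\]
This is an everywhere convergent power series with $|\psi(0)|\ge C^{-k}$. The absolute values of its coefficients sum to at most $C^k$. By Cauchy's estimate, $|\psi^{(a)}|\le a!\,2^aC^k$ on $[0,\frac12]$ for every $a\ge1$.

Put $t_0:=1/(4C_1kJ)\le\frac14$. The finite difference of order $a$ with step $t_0/a$ satisfies
\[
\Big|\sum_{l=0}^a(-1)^l\binom al\psi(lt_0/a)\Big|\le(t_0/a)^a\,a!\,2^aC^k\le2^{-a}C^k .
\]
Take $a$ to be a sufficiently large constant multiple of $k$, so that the right side is at most $|\psi(0)|/2$. Then some $t\in[t_0/a,t_0]$ satisfies $|\psi(t)|\ge2^{-a-1}|\psi(0)|$.

Now expand $t^L\psi(t)$ into its $2^L$ terms. One of them, indexed by a subset $\Sigma\subset\{1,\dots,L\}$, satisfies
\[
\Big|\mu\Big(\prod_{l\in\Sigma}e^{tT_{i_l}}u_i\Big)\Big|\ge2^{-L}(t_0/a)^L\,2^{-a-1}C^{-k}\ge(2kJ)^{-C_2k},
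\]
where the product is in increasing order of $l$. Applying the inputs $u_{i_l}$, $l\in\Sigma$, for time $t$ each gives $A'=A\prod_{l\in\Sigma}e^{tT_{i_l}}$. This takes time at most $Lt_0\le1/J$, and \eqref{eq:excite} follows.

\medskip
\emph{Step 4: exciting all directions.} Start at time zero with the operator $W=0$ on $\mathcal P$. While $W$ has an eigenvalue less than $\zeta^2$, apply Step 3 to a corresponding unit eigenvector $p$. If the $j$th such continuation ends at time $t_j$ with index $i_j$, put
\[
p_j:=\I A_v(t_j)u_{i_j}
\]
and add $p_j\langle p_j,\cdot\rangle$ to $W$. There is time for $J$ continuations in $[0,1]$.

Each continuation multiplies $\det(\zeta^2+W)$ by
\[
1+\langle p_j,(\zeta^2+W)^{-1}p_j\rangle\ge1+\frac{\langle p,p_j\rangle^2}{2\zeta^2}\ge\frac32 .
\]
Since $\langle p_j,p_j\rangle\le C^k$, completing $J$ continuations would imply
\[
(3/2)^J\le(1+JC^k\zeta^{-2})^{nK},\qquad\text{and hence}\qquad J\le Ck^{s+1}\log(2kJ).
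\]
This is false for $J=C_3k^{s+2}$ if the integer $C_3$ is large enough. With this choice of $J$ the procedure stops earlier, and then $W\succeq\zeta^2\ge1/\Lambda$. Set $v=0$ on the rest of $[0,1]$. Every $p\in\mathcal P$ can now be written as
\[
p=\sum_ja_j(p)\,p_j,\qquad a_j(p):=\langle p_j,W^{-1}p\rangle,\qquad\sum_j|a_j(p)|\le\Lambda\|p\| .
\]

Let $0<\epsilon<1$. Choose a smooth $\s$-valued input $\bar v$, compactly supported in $(0,1)$, with $|\bar v|\le V/2$ and $\|\bar v-v\|_{L^1}\le\epsilon$. Choose smooth functions $0\le\chi_j\le C/\epsilon$ of integral one, compactly supported in $(0,1)$ and within $\epsilon$ of $t_j$. Put $R_0p:=\sum_ja_j(p)\chi_ju_{i_j}$.

On the support of $\chi_j$ we have $\|A_{\bar v}(t)-A_v(t_j)\|\le C\epsilon$. Thus $p\mapsto\I\int_0^1A_{\bar v}R_0p\,dt$ differs from the identity by at most $\Lambda\epsilon$ in norm. Take $\epsilon=1/(2\Lambda)$ and compose $R_0$ with the inverse of this map. We obtain a linear map $R$, with values in the smooth $\s$-valued inputs compactly supported in $(0,1)$, such that
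\begin{equation}\label{eq:R}
\I\int_0^1A_{\bar v}(t)(Rp)(t)\,dt=p,\qquad\sup_t|(Rp)(t)|\le\Lambda\|p\| .
\end{equation}

\medskip
\emph{Step 5: exact interpolation.} Define $\Phi(p):=\I\,\Omega[A_{\bar v}Rp]$, with the Magnus equation solved in $\mathfrak L$. Then $\Phi(0)=0$. By \eqref{eq:magnus}, \eqref{eq:I} and \eqref{eq:R}, there is a radius $\varrho=1/\Lambda$ such that, on the ball $\|p\|\le\varrho$, the map $\Phi-\mathrm{Id}$ is $\frac12$-Lipschitz and $\sup_t|(Rp)(t)|\le V/2$. By the contraction principle, $\Phi$ has a continuous right inverse $\Phi^{-1}$ from the ball of radius $\varrho/2$ into this ball.

Let $p_\theta\in\mathcal P$ take the value $\theta_\alpha$ at $b_\alpha$. By \eqref{eq:I}, $\|p_\theta\|\le\varrho/2$ whenever $\max_\alpha|\theta_\alpha|_\infty\le(2k)^{-Ck}r^k$ with $C$ large enough. Put
\[
v_\theta:=\bar v+R\,\Phi^{-1}(p_\theta),\qquad Y_\alpha:=U_{\bar v}(b_\alpha).
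\]
The operator $\I$ preserves values at the nodes, and evaluation commutes with $\Omega[\cdot]$. Hence \eqref{eq:var} gives $U_{v_\theta}(b_\alpha)=\exp(\theta_\alpha)Y_\alpha$.\carre

\subsection*{Proof of Lemma \ref{lem:fiber}:}

We use the following form of Ostrand's theorem \cite{ostrand}. Every open cover of a compact metric space of dimension at most $m$ is refined by a finite closed cover that splits into $m+1$ families, each consisting of pairwise disjoint sets.

Suppose that the lemma is false. For each $z\in f(\Theta)$ and each $i$, choose a continuous map $e_{z,i}\colon\Theta\to\Theta_i$ such that $\theta_i\ne e_{z,i}(\theta)$ on $f^{-1}(z)$. The set $\{\theta:\theta_i=e_{z,i}(\theta)\}$ is compact, and its image under $f$ misses $z$. So $z$ has an open neighborhood $O_z$ such that
\begin{equation}\label{eq:nofix}
\theta_i\ne e_{z,i}(\theta)\qquad\text{for all }i\text{ and all }\theta\in f^{-1}(O_z).
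\end{equation}

Let $\mathcal F_0,\dots,\mathcal F_m$ be the families given by Ostrand's theorem for the cover $\{O_z\}$ of $f(\Theta)$. For each $A\in\mathcal F_i$, choose $z$ with $A\subset O_z$ and define $e_i:=e_{z,i}$ on $f^{-1}(A)$. For fixed $i$, these are finitely many disjoint closed sets. Tietze's theorem, followed by projection onto $\Theta_i$, extends $e_i$ to a continuous map $\Theta\to\Theta_i$.

By Brouwer's theorem, $(e_0,\dots,e_m)$ has a fixed point $\theta$. The point $f(\theta)$ lies in some $A\in\mathcal F_i$, and then $\theta_i=e_i(\theta)$ contradicts \eqref{eq:nofix}.\carre

\end{document}
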